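\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage{parskip}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\FDR}{\mathrm{FDR}}
\newcommand{\FDP}{\mathrm{FDP}}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\ind}{\mathbb{I}}

\title{\bfseries Conformal Selection under Null-Score Shift:\\
Sharp FDR Sensitivity and Recalibration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

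\begin{abstract}
Benjamini--Hochberg (BH) selection with conformal p-values can exceed its
nominal false discovery rate (FDR) when calibration and test non-targets
have different score distributions. With $k$ calibration scores, existing
results bound the inflation by the supremum of the density ratio or by
$1+(k+1)\varepsilon$, where $\varepsilon$ is the total-variation distance.
We study the smallest valid inflation factor. When the ratio of the two
upper-tail probabilities is unimodal, we show that it equals the inflation
of a single conformal p-value. For every pair of distributions, it lies
between this quantity and three times this quantity. It follows that the
supremum of the density ratio can be replaced by the expected maximum of
$k+1$ draws of the ratio, and no smaller factor can be inferred from the
distribution of the ratio. For a Gaussian mean shift $\mu$, the optimal
factor is $\exp\{(1+o(1))\mu\sqrt{2\log k}\}$, whereas the earlier factor
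is linear in $k$. Unimodality cannot be dropped from the exact result.
With two modes, valid conformal p-values can inflate FDR by more than
30\%. We also give a recalibration of the ranks that restores FDR control,
and we extend the sensitivity bound, up to a universal constant, to
independent calibration scores with arbitrary distributions.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A screening study uses a prediction score to decide which candidates
deserve an expensive experiment. Conformal selection ranks each candidate
against labeled non-targets and passes the resulting p-values to the BH
procedure \citep{BH1995,Bates2023,JinCandes2023}. Suppose $m_0$ of the $m$
candidates are non-targets, or \emph{nulls}. If their scores have the same
distribution as the $k$ calibration scores, then BH at level $\alpha$ has
FDR at most $\theta=\alpha m_0/m$.

Calibration data often come from an earlier study, so the two
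distributions rarely agree exactly. Let $P$ be the distribution of the
calibration scores and $Q$ that of the test null scores.
\citet[Theorem~1]{Choi2026a} proves that
\begin{equation}
\label{eq:choi}
 \FDR\le\theta\,\Gamma,
 \qquad
 \FDR\le\theta+\frac{m_0\varepsilon}{L}\le\theta\{1+(k+1)\varepsilon\}.
\end{equation}
Here $\Gamma=\|dQ/dP\|_\infty$, $\varepsilon=\operatorname{TV}(P,Q)$, and
$L$ is the size of the smallest possible nonempty selection. That paper
also shows that test nulls placed above the support of $P$ can drive FDR to
one with $\varepsilon$ of order $1/k$.

For ordinary shifts, however, \eqref{eq:choi} can say nothing. Take
$P=N(0,1)$ and $Q=N(0.1,1)$, with $k=999$, $m=2000$, $m_0=1600$, and
$\alpha=0.10$. Then $\Gamma=\infty$ and the total-variation bound is
$327\%$. We show below that the largest FDR over all target scores lies
between $9.0\%$ and $11.6\%$. This gap leads us to ask \emph{how much a
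given null-score shift can really inflate FDR}.

One lower bound is immediate. With a single null candidate, FDR is the
probability that its p-value is at most $\alpha$. Any valid inflation
factor is therefore at least $\Lambda_k=\sup_t\Prob(p_j\le t)/t$, the
inflation of one null p-value. The difficulty is the converse. All p-values
use the same calibration sample, and their positive dependence is derived
from exchangeability, which the shift destroys. In general, p-values that
are independent only conditional on shared information can lose a factor
of order $\log m$ \citep{LiZhang2026}. We show that conformal ranks suffer
no such loss. Our contributions are as follows.

\begin{enumerate}[label=(\roman*),leftmargin=2.2em,itemsep=2pt]

\item \textbf{One p-value determines the FDR inflation.}
The optimal factor equals $\Lambda_k$ when the ratio of the upper tails of
$Q$ and $P$ is unimodal. For every pair of distributions, it lies in
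$[\Lambda_k,3\Lambda_k]$ (Theorem~\ref{thm:main}). The same theorem
contains \eqref{eq:choi} as a special case. The constant $3$ cannot be
lowered to $1.3$ (Proposition~\ref{prop:two-modes}).

\item \textbf{An expected maximum replaces the supremum.}
FDR is at most $\theta$ times the expected maximum of $k+1$ density
ratios, with an additional term if $Q$ has a singular part. This is the
best bound based on the distribution of the density ratio. It gives exact
total-variation and chi-square constants (Corollary~\ref{cor:max}) and the
limiting worst-case FDR for small Gaussian shifts
(Corollary~\ref{cor:gauss}).

\item \textbf{Recalibrating each rank restores FDR control.}
Under a log-concavity condition, the smallest monotone correction that
makes each p-value valid also controls FDR (Theorem~\ref{thm:recal}).
The condition covers Gaussian shifts and moment bounds on the density ratio.

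\item \textbf{Calibration scores need not share a distribution.}
For arbitrary independent calibration scores, FDR is at most ten times the
bound that would apply to independent p-values with the same marginal
distributions. This holds separately for every $k$, $m$, and $\alpha$
(Theorem~\ref{thm:hetero}).

\end{enumerate}

Section~\ref{sec:related} discusses earlier work, and
Section~\ref{sec:setup} fixes notation. Sections~\ref{sec:sharp}
and~\ref{sec:beyond} state the results, and Section~\ref{sec:numerical}
evaluates them in an example. The appendices contain all proofs.

\section{Related Work}
\label{sec:related}

\subsection{Conformal selection with matching nulls}

FDR control for BH with conformal p-values is established by
\citet{Bates2023}, \citet{MaryRoquain2022}, and \citet{JinCandes2023}.
We use two standard ideas from the analysis of BH. The first is the
leave-one-out formula for the contribution of a null
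\citep{Ferreira2006}. The second treats the BH threshold as a stopping time
in reverse time \citep{Storey2004,MaryRoquain2022}. With matching nulls,
a supermartingale argument bounds the stopped value. Under a shift, we must
instead find the most harmful stopping rule. We do this with a sign-change
argument in the style of \citet{Karlin1968}.

\subsection{Distribution shift and sensitivity bounds}

The closest result is \eqref{eq:choi}, whose setting we adopt.
\citet{Choi2026b} later treats changes in the mix of null classes by
constructing a different procedure with a binary score. For conformal
coverage, \citet{Barber2023} give total-variation bounds and
\citet{Cauchois2024} calibrate against divergence neighborhoods.
The curve $G$ defined in Section~\ref{sec:single} appears in the
asymptotic theory of \citet{Gazin2024}. \citet{Ramos2026} use the same
transformation of beta variables to describe coverage for one test point.
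Bounding such a curve by an envelope is also the basis of the trade-off
functions of \citet{Dong2022}. Our results carry these one-test
descriptions over to finite-sample FDR.

\subsection{BH with a shared calibration sample}

Weighted conformal p-values need not be positively dependent
\citep{JinCandes2026}. \citet{Lim2026} shows that BH can then exceed its
level and bounds the excess in terms of the weights and sample sizes.
Proposition~\ref{prop:two-modes} adapts the device of tied non-null scores
in that paper to unweighted ranks. The first step in the proof of
Theorem~\ref{thm:hetero} is the conditional reduction in
\citet[Proposition~3]{Lim2026}. \citet{LiZhang2026} find the worst-case FDR
for general conditionally independent p-values. With one null, it equals
the harmonic bound of \citet{BY2001}. \citet{BarberSamworth2025} obtain a
constant-factor bound in a different model, where p-values are independent
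but valid only on average.

\section{Conformal Selection and Measures of Mismatch}
\label{sec:setup}

\subsection{Scores, ranks, and BH}

We condition throughout on the fitted scoring rule and on the test labels.
Let $S_1,\ldots,S_k$ be the calibration null scores and $T_1,\ldots,T_m$
the test scores. Put $N=k+1$ and
\[
 p_j=\frac{1+\#\{i:S_i\ge T_j\}}{N}.
\]
We call $Np_j$ the \emph{rank} of candidate $j$. The false discovery
proportion (FDP) is the fraction of nulls among the selected candidates,
taken to be zero for an empty selection, and $\FDR=\E[\FDP]$.

\begin{assumption}[Null-score shift]
\label{ass:shift}
The calibration scores are i.i.d.\ from $P$ and the $m_0$ test null scores
are i.i.d.\ from $Q$. These two samples and the vector of target scores are
mutually independent.
\end{assumption}

This is the assumption behind \eqref{eq:choi}. Both distributions may have
atoms, and targets may depend on one another. For convenience, we allow
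target scores $\pm\infty$. Finite scores tending to these values give the
same FDR in the limit.

Given integer cutoffs $0\le s_1\le\cdots\le s_m\le k$, the \emph{step-up
rule} finds the largest $R$ such that at least $R$ candidates have rank at
most $s_R$. It selects those $R$ candidates, and selects nothing if there
is no such $R$. Write $\Acal$ for the set of positive cutoffs. BH at level
$\alpha\in(0,1)$ is the step-up rule with
\[
 s_\ell=\lfloor d\ell\rfloor,\qquad d=\frac{\alpha N}{m}.
\]
Its first positive cutoff has index $L=\lceil1/d\rceil$. If $\Acal$ is
empty, FDR is zero, and we read a maximum over $\Acal$ as zero. At
$\alpha=1$, BH selects every candidate and $\FDR=\theta$. Unless stated
otherwise, FDR refers to BH at level $\alpha$.

Our object of study is the \emph{optimal inflation factor}
\[
 C_k(P,Q)=\sup\frac{\FDR}{\theta},\qquad \theta=\frac{\alpha m_0}{m}.
\]
The supremum runs over $1\le m_0\le m$, $\alpha\in(0,1]$, and all target
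distributions allowed by Assumption~\ref{ass:shift}. In this notation,
\eqref{eq:choi} gives $C_k\le\min\{\Gamma,1+N\varepsilon\}$.

\subsection{The inflation of a single p-value}
\label{sec:single}

For $0<u<1$, define
\[
 \xi(u)=\inf\{x:P((x,\infty))\le u\},
 \qquad
 G(u)=Q((\xi(u),\infty)).
\]
Thus $G(u)$ is the chance that a test null exceeds the upper $u$-quantile
of $P$. We call $G(u)/u$ the \emph{tail ratio}. We may write $S_i=\xi(U_i)$
for independent uniform variables with order statistics
$U_{(1)}<\cdots<U_{(k)}$. For a function $H:(0,1)\to[0,1]$ and
$1\le s\le k$, set
\[
 \pi_s(H)=\E[H(U_{(s)})],\qquad \lambda_s(H)=\frac{N\pi_s(H)}{s}.
\]
We also set $\pi_0(H)=0$ and $\pi_N(H)=\lambda_N(H)=1$. A candidate has
rank at most $s\le k$ exactly when its score exceeds $\xi(U_{(s)})$. For a
test null $j$, it follows that $\Prob(p_j\le s/N)=\pi_s(G)$ and
\[
 \Lambda_k=\sup_{0<t\le1}\frac{\Prob(p_j\le t)}{t}
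 =\max_{1\le s\le N}\lambda_s(G)\ge1.
\]
Each term in this maximum is a one-dimensional beta integral.

A function is \emph{unimodal} if each set on which it is at least a given
constant is an interval. Monotone functions qualify. The tail ratio is
unimodal whenever $P$ is continuous and $Q$ has a unimodal density with
respect to $P$ (Appendix~\ref{app:conditions}). This includes continuous
families with monotone likelihood ratio, and Gaussian pairs in which the
test variance does not exceed the calibration variance.

\section{Sharp Sensitivity to Null-Score Shift}
\label{sec:sharp}

\subsection{The optimal inflation factor}

\begin{theorem}[Sharp finite-sample FDR sensitivity]
\label{thm:main}
Under Assumption~\ref{ass:shift}, the following hold for every $k\ge1$.
\begin{enumerate}[label=(\alph*),itemsep=2pt]
\item If the tail ratio $G(u)/u$ is unimodal, then $C_k(P,Q)=\Lambda_k$.
\item For all $P$ and $Q$, $\ \Lambda_k\le C_k(P,Q)\le3\Lambda_k$.
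\item Suppose $G\le H+\delta$, where $\delta\ge0$, $H:(0,1)\to[0,1]$, and
$H(u)/u$ is unimodal. Then, for every $m$ and $\alpha\in(0,1)$,
\begin{equation}
\label{eq:envelope}
 \FDR\le\theta\max_{s\in\Acal}\lambda_s(H)+\frac{m_0\delta}{L}.
\end{equation}
\end{enumerate}
\end{theorem}

Part (a) says that no pool size and no arrangement of targets produces more
inflation than a single test can. Part (c) is the working bound from which
the other parts follow. The choice $H(u)=\min\{1,\Gamma u\}$ with
$\delta=0$ gives the first bound in \eqref{eq:choi}. The choice $H(u)=u$
with $\delta=\varepsilon$ gives the second.

The proof starts by fixing every test score except that of one null. BH
then scans the ranks from large to small and stops at the first $s$ for
which $U_{(s)}$ exceeds a fixed threshold. If $\tau$ is this rank, the
expected contribution of the null is at most
$d\,\E[G(U_{(\tau)})/\tau]$. A change of measure turns this into the
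expected tail ratio at the stopped position of a walk with exponential
steps. For a unimodal ratio, the advantage of stopping over continuing
changes sign at most once, from positive to negative, as $U_{(s)}$ grows.
BH stops when $U_{(s)}$ is large, so any intermediate threshold gives a
value no larger than always stopping or never stopping. Repeating this
comparison leaves a deterministic rank. Appendix~\ref{app:stopping} gives
the argument.

\subsection{Density ratios and divergences}

Write $Q=wP+Q_\perp$, where $Q_\perp$ is singular with respect to $P$ and
has total mass $\zeta$. For independent draws $S_1,S_2,\ldots$ from $P$,
define
\[
 M(n)=\E\Bigl[\max_{1\le i\le n}w(S_i)\Bigr]+n\zeta,\qquad M(0)=0.
\]

\begin{corollary}[Optimal density-ratio bound]
\label{cor:max}
For all $P$ and $Q$,
\begin{equation}
\label{eq:max}
 C_k(P,Q)\le M(k+1)\le\min\{\Gamma,\ 1+(k+1)\varepsilon-\varepsilon^{k+1}\}.
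\end{equation}
The first inequality is an equality if $P$ is continuous, $\zeta=0$, and
$w$ is nondecreasing. Moreover, for every possible distribution of
$w(S_1)$, it is an equality for some pair with that distribution.

If $\zeta=0$, $\chi^2=\operatorname{Var}(w(S_1))$, and $\gamma\ge1$, then
\begin{equation}
\label{eq:moments}
 C_k(P,Q)\le1+k\sqrt{\frac{\chi^2}{2k+1}},
 \qquad
 C_k(P,Q)\le(k+1)^{1/\gamma}\|w\|_{L^\gamma(P)}.
\end{equation}
The total-variation bound in \eqref{eq:max} is attained for every
$\varepsilon\in[0,1]$. The chi-square bound is attained for every
$\chi^2\le k^2/(2k+1)$.
\end{corollary}

All $f$-divergences and R\'enyi divergences are determined by the
distribution of $w(S_1)$. Hence no inflation factor expressed through
these quantities and $k$ can be smaller than $M(k+1)$. The first bound in
\eqref{eq:moments} comes from the inequality for an expected maximum due to
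\citet{Gumbel1954} and \citet{HartleyDavid1954}.

The expected maximum of $n$ i.i.d.\ integrable variables is $o(n)$. For a
fixed pair, the linear growth in \eqref{eq:choi} can therefore occur only
if $Q$ has a singular part. A finite chi-square divergence limits the
growth to order $\sqrt k$.

The improvement carries over to clipped conformal selection under
prevalence shift, treated in \citet{Choi2026a}. There, $n$ labeled source
observations contain $K\sim\Bin(n,p)$ nulls. The procedure at nominal level
$q$ is BH with these $K$ calibration scores at level
$\min\{1,q(n+1)/(K+1)\}$.

\begin{corollary}[Joint prevalence and null-score shift]
\label{cor:prevalence}
Let $p>0$, and let each test candidate be null with probability $r$,
independently of $K$. If Assumption~\ref{ass:shift} holds conditional on
$K$ and the test labels, then the unconditional FDR of the clipped
procedure is at most $(qr/p)\,M(\lceil(n+1)p\rceil)$.
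\end{corollary}

\subsection{Attaining the bound with many nulls}

The lower bound $C_k\ge\Lambda_k$ uses only one candidate. The next result
shows that the same inflation occurs in large pools.

\begin{proposition}[A lower bound for every pool size]
\label{prop:lower}
Under Assumption~\ref{ass:shift}, take any step-up rule, $m_0\ge1$, and
$\ell\le m-m_0+1$ with $s_\ell\ge1$. Give $\ell-1$ targets score $+\infty$
and the remaining targets score $-\infty$. Put
$x=m_0\pi_{s_\ell}(G)/\ell$. If $m_0=1$, then $\FDR=x$. If the tail ratio
is nonincreasing, then $\FDR\ge x/(1+2x)$ for every $m_0$.
\end{proposition}

For example, let $P$ be continuous and let $Q$ have a nondecreasing
density with respect to $P$. Suppose $1/d$ is an integer and the pool has
at least $L-1$ targets. Taking $\ell=L$ gives $x=\theta M(k+1)$, so
\begin{equation}
\label{eq:sandwich}
 \frac{x}{1+2x}\le\sup_{\text{targets}}\FDR\le\min\{1,x\}.
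\end{equation}
The two sides agree to first order for small $x$, and their ratio never
exceeds three. For small Gaussian shifts, the upper bound is also reached
in the limit at a fixed level and null proportion.

\begin{corollary}[Gaussian mean shift]
\label{cor:gauss}
Let $P=N(0,1)$ and $Q=N(\mu,1)$ with $\mu>0$. Let $Z^*$ be the maximum of
$k+1$ independent standard normal variables. Then
$C_k=\E[\exp(\mu Z^*-\mu^2/2)]$. If $\mu\le\sqrt{2\log(k+1)}$, then
\begin{equation}
\label{eq:gauss}
 \mu\,\E[Z^*]-\mu^2/2\le\log C_k\le\mu\sqrt{2\log(k+1)}-\mu^2/2.
\end{equation}
Now fix $c>0$ and $\alpha,r\in(0,1)$, and take $\mu=c/\sqrt{2\log k}$ and
$m_0=\lfloor rm\rfloor$. The upper and lower limits of
$\sup_{\rm targets}\FDR$ as $m\to\infty$ both converge to
$\min\{1,r\alpha e^c\}$ as $k\to\infty$.
\end{corollary}

Since $\E[Z^*]\sim\sqrt{2\log k}$, the inflation stays bounded exactly for
shifts of order at most $(\log k)^{-1/2}$. The factor $1+(k+1)\varepsilon$
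stays bounded only for shifts of order at most $1/k$.

\subsection{Valid p-values can still inflate FDR}

It is natural to hope that $C_k=\Lambda_k$ for every pair. This fails as
soon as the tail ratio has two modes.

\begin{proposition}[Inflation with a two-mode tail ratio]
\label{prop:two-modes}
Let $P=U(0,1)$. Let $Q$ put mass $0.94/N$ at $2$, mass $7.9/N$ at $1-5/k$,
and the rest at $-1$. Fix $\alpha\in(0,1/2]$ and $r\in(0,1)$. For all
sufficiently large $k$, we have $\Lambda_k=1$, so every null p-value is
valid. Nevertheless, with $m_0=\lfloor rm\rfloor$, there are deterministic
target scores for which
\[
 \lim_{m\to\infty}\FDR>1.3\,r\alpha.
\]
\end{proposition}

At $\alpha=0.10$ and $r=0.80$, the FDR exceeds $10.4\%$, compared with the
bound of $8\%$ for matching nulls. A block of targets at $1-5/k$ carries
the nulls with that score into the selection when few calibration scores
lie above it. Otherwise BH falls back to a smaller selection, in which the
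nulls at $2$ have a large share.

\section{Recalibration and Heterogeneous Calibration Data}
\label{sec:beyond}

\subsection{Restoring FDR control}

Running BH at level $q/C_k$ controls FDR at $qm_0/m$, but it charges every
rank for the largest inflation. Under a stronger shape condition, each
rank can be corrected separately.

\begin{theorem}[Exact bound for step-up rules]
\label{thm:recal}
Under Assumption~\ref{ass:shift}, suppose $G\le H$, where
$H:(0,1)\to(0,1]$ is nondecreasing and $y\mapsto\log H(e^{-y})$ is concave.
Every step-up rule satisfies
\begin{equation}
\label{eq:stepup}
 \FDR\le m_0\max_{1\le\ell\le m}\frac{\pi_{s_\ell}(H)}{\ell}.
\end{equation}
If $G=H$ and $m_0=1$, some target scores give equality, whatever $m$ and
the cutoffs. In particular, BH at level $q\in(0,1)$ applied to
$\widetilde p_j=\pi_{Np_j}(H)$ has $\FDR\le qm_0/m$. If $H$ is also
concave, the same holds for $\widetilde p_j=H(p_j)$, with $H(1)=1$.
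\end{theorem}

The correction $\pi_s(H)$ is the smallest possible. Indeed, if $G=H$ and a
nondecreasing function $\psi$ of the rank is a valid p-value, then
$\psi(s)\ge\Prob(Np_j\le s)=\pi_s(H)$.

Two concave envelopes satisfy the condition
(Appendix~\ref{app:conditions}). With $\Phi$ the standard normal
distribution function, they are
\[
 H(u)=\Phi(\Phi^{-1}(u)+\mu),
 \qquad
 H(u)=\min\{1,Au^{1-1/\gamma}\}.
\]
The first covers Gaussian mean shifts of at most $\mu\ge0$. The second
covers every pair with $\zeta=0$ and $\|w\|_{L^\gamma(P)}\le A$. For
example, if the chi-square divergence is at most $\chi^2$, then BH applied
to $\min\{1,\sqrt{(1+\chi^2)p_j}\}$ controls FDR for all $k$ and $m$.

\subsection{Calibration scores from different populations}

A calibration sample may combine several laboratories, several periods, or
source and pilot data. Its scores are then not identically distributed, and
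neither \eqref{eq:choi} nor Theorem~\ref{thm:main} applies. The marginal
distributions of the p-values still bound FDR up to a constant.

\begin{theorem}[Arbitrary independent calibration scores]
\label{thm:hetero}
Suppose $S_1,\ldots,S_k$ are independent with arbitrary distributions, and
each test null score is independent of the vector of all other calibration
and test scores. For $\alpha\in(0,1)$, define
\[
 \beta_j=\max_{1\le\ell\le m}\frac{\Prob(p_j\le\alpha\ell/m)}{\ell}.
\]
Then $\FDR\le10\sum_{j\text{ null}}\beta_j$. If $j$ is the only null, some
target scores give $\FDR=\beta_j$.
\end{theorem}

For independent p-values, the leave-one-out formula gives the same bound
without the factor ten. Thus the cost of sharing a calibration sample does
not grow with $k$ or $m$. The theorem allows different distributions among
the test nulls, and it allows target scores to depend on the calibration
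sample. Its proof rests on a maximal inequality for the order statistics
of independent variables (Lemma~\ref{lem:maximal}).

\section{Numerical Illustration}
\label{sec:numerical}

Consider a Gaussian mean shift with $k=999$, $m=2000$, $m_0=1600$, and
$\alpha=0.10$. Then $\theta=0.08$ and $L=20$. Table~\ref{tab:gauss}
evaluates \eqref{eq:choi}, \eqref{eq:sandwich}, and \eqref{eq:gauss}. It
uses $\varepsilon=2\Phi(\mu/2)-1$ and the tabulated value
$\E[Z^*]>3.24$ \citep{Tippett1925}.

\begin{table}[ht]
\centering\small
\caption{Bounds, in percent, on the largest FDR over all target scores.
The entries are evaluated formulas and involve no simulation. The new
bounds are rounded outward.}
\label{tab:gauss}
\begin{tabular}{rrrr}
\toprule
Shift $\mu$ & Earlier bound \eqref{eq:choi} & New upper bound & New lower bound\\
\midrule
0.05 & 168 & 9.7 & 7.9\\
0.10 & 327 & 11.6 & 9.0\\
0.25 & 804 & 19.7 & 12.9\\
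0.50 & 1587 & 45.3 & 20.8\\
\bottomrule
\end{tabular}
\end{table}

The earlier bound exceeds $100\%$ in each row. The new bounds certify the
nominal level at $\mu=0.05$ and show that it can fail at $\mu=0.25$. At
$\mu=0.50$, we have $\varepsilon>0.19$, so \eqref{eq:choi} cannot certify
$10\%$ at any level that permits a selection. The Gaussian recalibration in
Theorem~\ref{thm:recal} controls FDR at $8\%$ in this case, and its
smallest p-value is below $0.005$.

\section{Discussion and Conclusion}

The sensitivity of conformal BH to a null-score shift is governed by the
rank distribution of one test null. The correspondence is exact for
unimodal tail ratios and holds within a universal constant otherwise.
In terms of the density ratio, what matters is its typical maximum over
$k+1$ draws, which may be far below its supremum.

Some questions remain open. The best constant in
Theorem~\ref{thm:main}(b) lies between $1.3$ and $3$, and we have not
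optimized the constant in Theorem~\ref{thm:hetero}. The factor $C_k$ is the
best multiplier of $\theta$, but at a prescribed $m_0>1$ the largest FDR
can be smaller than $\theta C_k$. In the setting of \eqref{eq:sandwich},
we have located it only between those bounds. Finally, recalibration needs
an envelope $H$ that is justified before the test scores are examined.

\begin{thebibliography}{99}\small

\bibitem[Barber et~al.(2023)]{Barber2023}
R.~F. Barber, E.~J. Cand\`es, A.~Ramdas, and R.~J. Tibshirani.
Conformal prediction beyond exchangeability.
\emph{Annals of Statistics}, 51:816--845, 2023.

\bibitem[Barber and Samworth(2025)]{BarberSamworth2025}
R.~F. Barber and R.~J. Samworth.
False discovery rate control with compound p-values.
arXiv:2507.21465, 2025.

\bibitem[Bates et~al.(2023)]{Bates2023}
S.~Bates, E.~Cand\`es, L.~Lei, Y.~Romano, and M.~Sesia.
Testing for outliers with conformal p-values.
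\emph{Annals of Statistics}, 51:149--178, 2023.

\bibitem[Benjamini and Hochberg(1995)]{BH1995}
Y.~Benjamini and Y.~Hochberg.
Controlling the false discovery rate: a practical and powerful approach to
multiple testing.
\emph{Journal of the Royal Statistical Society B}, 57:289--300, 1995.

\bibitem[Benjamini and Yekutieli(2001)]{BY2001}
Y.~Benjamini and D.~Yekutieli.
The control of the false discovery rate in multiple testing under dependency.
\emph{Annals of Statistics}, 29:1165--1188, 2001.

\bibitem[Cauchois et~al.(2024)]{Cauchois2024}
M.~Cauchois, S.~Gupta, A.~Ali, and J.~C. Duchi.
Robust validation: confident predictions even when distributions shift.
\emph{Journal of the American Statistical Association}, 119:3033--3044, 2024.

\bibitem[Choi(2026a)]{Choi2026a}
S.~Choi.
Conformal selection under prevalence shift: FDR bounds and finite calibration.
arXiv:2606.22336, 2026a.

\bibitem[Choi(2026b)]{Choi2026b}
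S.~Choi.
Robust conformal selection under fine-label shift.
arXiv:2612.42479, 2026b.

\bibitem[Dong et~al.(2022)]{Dong2022}
J.~Dong, A.~Roth, and W.~J. Su.
Gaussian differential privacy.
\emph{Journal of the Royal Statistical Society B}, 84:3--37, 2022.

\bibitem[Ferreira and Zwinderman(2006)]{Ferreira2006}
J.~A. Ferreira and A.~H. Zwinderman.
On the Benjamini--Hochberg method.
\emph{Annals of Statistics}, 34:1827--1849, 2006.

\bibitem[Gazin(2024)]{Gazin2024}
U.~Gazin.
Asymptotics for conformal inference.
arXiv:2409.12019, 2024.

\bibitem[Gumbel(1954)]{Gumbel1954}
E.~J. Gumbel.
The maxima of the mean largest value and of the range.
\emph{Annals of Mathematical Statistics}, 25:76--84, 1954.

\bibitem[Hartley and David(1954)]{HartleyDavid1954}
H.~O. Hartley and H.~A. David.
Universal bounds for mean range and extreme observation.
\emph{Annals of Mathematical Statistics}, 25:85--99, 1954.

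\bibitem[Hoeffding(1956)]{Hoeffding1956}
W.~Hoeffding.
On the distribution of the number of successes in independent trials.
\emph{Annals of Mathematical Statistics}, 27:713--721, 1956.

\bibitem[Jin and Cand\`es(2023)]{JinCandes2023}
Y.~Jin and E.~J. Cand\`es.
Selection by prediction with conformal p-values.
\emph{Journal of Machine Learning Research}, 24(244):1--41, 2023.

\bibitem[Jin and Cand\`es(2026)]{JinCandes2026}
Y.~Jin and E.~J. Cand\`es.
Model-free selective inference under covariate shift via weighted conformal
p-values. \emph{Biometrika}, 2026. arXiv:2307.09291.

\bibitem[Karlin(1968)]{Karlin1968}
S.~Karlin. \emph{Total Positivity}. Stanford University Press, 1968.

\bibitem[Li and Zhang(2026)]{LiZhang2026}
Z.~Li and Z.~Zhang.
Sharp false discovery rate bounds for the Benjamini--Hochberg procedure
under conditional independence. arXiv:2612.48850, 2026.

\bibitem[Lim(2026)]{Lim2026}
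R.~Lim.
Almost controlled: the FDR of Benjamini--Hochberg on weighted conformal
p-values. arXiv:2611.21509, 2026.

\bibitem[Mary and Roquain(2022)]{MaryRoquain2022}
D.~Mary and E.~Roquain.
Semi-supervised multiple testing.
\emph{Electronic Journal of Statistics}, 16:4926--4981, 2022.

\bibitem[Ramos et~al.(2026)]{Ramos2026}
T.~R. Ramos, H.~Graziadei, and L.~M.~C. Cabezas.
Conformal prediction via transported beta laws.
arXiv:2605.19024, 2026.

\bibitem[R\'enyi(1953)]{Renyi1953}
A.~R\'enyi.
On the theory of order statistics.
\emph{Acta Mathematica Academiae Scientiarum Hungaricae}, 4:191--231, 1953.

\bibitem[Spitzer(1956)]{Spitzer1956}
F.~Spitzer.
A combinatorial lemma and its application to probability theory.
\emph{Transactions of the American Mathematical Society}, 82:323--339, 1956.

\bibitem[Storey et~al.(2004)]{Storey2004}
J.~D. Storey, J.~E. Taylor, and D.~Siegmund.
Strong control, conservative point estimation and simultaneous conservative
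consistency of false discovery rates: a unified approach.
\emph{Journal of the Royal Statistical Society B}, 66:187--205, 2004.

\bibitem[Tippett(1925)]{Tippett1925}
L.~H.~C. Tippett.
On the extreme individuals and the range of samples taken from a normal
population. \emph{Biometrika}, 17:364--387, 1925.

\end{thebibliography}

\clearpage
\appendix

\section{Step-Up Rules as Stopping Rules}
\label{app:stopping}

Throughout the appendices, $E_1,E_2,\ldots$ are independent standard
exponential variables and $D_s=E_1+\cdots+E_s$.

\subsection{The Contribution of One Null}

Fix a step-up rule with $\Acal\ne\emptyset$ and a test null $j$. Let $F_j$
equal $1/R$ if $j$ is selected and zero otherwise, so that FDP is the sum
of $F_j$ over the nulls. Call $\ell\in\{1,\ldots,m\}$ \emph{feasible} if at
least $\ell-1$ candidates other than $j$ have rank at most $s_\ell$. Let
$\rho\ge1$ be the largest feasible index. It does not depend on $T_j$.

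We always have $R\le\rho$, so selection of $j$ implies $Np_j\le s_\rho$.
Conversely, if $Np_j\le s_\rho$, then $\rho$ candidates have rank at most
$s_\rho$, so $R=\rho$ and $j$ is selected. Hence
$F_j=\ind\{Np_j\le s_\rho\}/\rho$. If $T_j$ is independent of all other
scores, integrating over it gives
\begin{equation}
\label{eq:loo}
 \E[F_j\mid\text{all other scores}]=\frac{X_\rho}{\rho},
 \qquad
 X_\ell=\Prob(Np_j\le s_\ell\mid S_1,\ldots,S_k).
\end{equation}

For $s\in\Acal$, let $\ell(s)=\min\{\ell:s_\ell=s\}$. A \emph{threshold
rank} is a random variable of the form
\[
 \tau=\max\{s\in\Acal:U_{(s)}>b_s\},
\]
where the constants $b_s$ lie in $[0,1]$ and $b_{\min\Acal}=0$.

\begin{lemma}
\label{lem:reduction}
Under Assumption~\ref{ass:shift}, for each value of the test scores other
than $T_j$, there is a threshold rank $\tau$ such that the conditional
expectation of $F_j$ is at most $\E[G(U_{(\tau)})/\ell(\tau)]$.
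\end{lemma}

\begin{proof}
Let $z_1\ge\cdots\ge z_{m-1}$ be the other test scores. Conditioning on
them leaves the law of the calibration sample unchanged. Take $s\in\Acal$
with $s>\min\Acal$, so $\ell(s)\ge2$. An index $\ell$ with $s_\ell=s$ is
feasible exactly when $z_{\ell-1}>\xi(U_{(s)})$. Some such index is
therefore feasible exactly when $\xi(U_{(s)})<z_{\ell(s)-1}$. As $\xi$ is
nonincreasing, this event is almost surely $\{U_{(s)}>b_s\}$ for a constant
$b_s\in[0,1]$. Define $\tau$ with these constants.

If $s_\rho=0$, then $X_\rho=0$. Otherwise $s_\rho=\tau$, so
$X_\rho=G(U_{(\tau)})$ and $\rho\ge\ell(\tau)$. Now apply \eqref{eq:loo}.
\end{proof}

\subsection{A Deterministic Rank Is Least Favorable}

\begin{lemma}
\label{lem:stopping}
Let $H:(0,1)\to[0,1]$ and let $a_s>0$ for $s\in\Acal$. Suppose that
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item $H(u)/u$ is unimodal and $a_s=1/s$, or
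\item $H$ is positive and $y\mapsto\log H(e^{-y})$ is concave.
\end{enumerate}
Then every threshold rank $\tau$ satisfies
$\E[a_\tau H(U_{(\tau)})]\le\max_{s\in\Acal}a_s\pi_s(H)$.
\end{lemma}

\begin{proof}
\emph{Change of measure.}
Let $V_{(1)}<\cdots<V_{(N)}$ be the order statistics of $N$ independent
uniform variables, and put $Y_s=-\log V_{(s+1)}$ for $1\le s\le k$. By the
representation of \citet{Renyi1953}, we may take
$Y_s=\sum_{i=s+1}^NE_i/i$. Define
\[
 f(y)=e^yH(e^{-y}),\qquad c_s=sa_s,\qquad
 \sigma=\max\{s\in\Acal:Y_s<h_s\},
\]
where $h_s=-\log b_s\in[0,\infty]$.

The vector $(U_{(s)},\ldots,U_{(k)})$ has density $k!\,u_s^{s-1}/(s-1)!$ on
$\{0<u_s<\cdots<u_k<1\}$. Multiplication by $Nu_s/s$ gives $N!\,u_s^s/s!$,
which is the density of $(V_{(s+1)},\ldots,V_{(N)})$. The event
$\{\tau=s\}$ depends only on $(U_{(s)},\ldots,U_{(k)})$. Applying this
identity on each such event and summing gives
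\begin{equation}
\label{eq:tilt}
 N\,\E[a_\tau H(U_{(\tau)})]=\E[c_\sigma f(Y_\sigma)].
\end{equation}
In the same way, $\lambda_s(H)=\E[f(Y_s)]<\infty$. It remains to prove that
\begin{equation}
\label{eq:goal}
 \E[c_\sigma f(Y_\sigma)]\le\max_{s\in\Acal}c_s\E[f(Y_s)].
\end{equation}

\emph{One sign change.}
Take $s<s'$ in $\Acal$. Let $\kappa$ be the density of $Y_s-Y_{s'}$, set to
zero on $(-\infty,0]$. It is a convolution of exponential densities, so it
is positive and log-concave on $(0,\infty)$. For $y>0$, put
\[
 g(y)=\int f(x)\kappa(x-y)\,dx,\qquad \Delta(y)=c_{s'}f(y)-c_sg(y).
\]
The integral is finite because $f(x)\le e^x$ and all the exponential rates
are at least two. We claim that
\begin{equation}
\label{eq:crossing}
 y_1<y_2\ \text{ and }\ \Delta(y_1)>0
 \quad\Longrightarrow\quad\Delta(y_2)\ge0.
\end{equation}
In case (ii), $f$ is positive and log-concave. For each $z>0$, the ratio
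$f(y+z)/f(y)$ is then nonincreasing in $y$. So is $g/f$, which proves
\eqref{eq:crossing}.

In case (i), $c_s=c_{s'}=1$ and $f$ is unimodal. Write $v=f(y_1)$, so
$g(y_1)<v$. If $f(y_2)<v$, unimodality gives $f(x)\le f(y_2)$ for all
$x>y_2$, and hence $g(y_2)\le f(y_2)$. Suppose instead that $f(y_2)\ge v$,
and let $y^*=\sup\{x:f(x)\ge v\}\ge y_2$. Then $f\ge v$ on $(y_1,y^*)$ and
$f<v$ on $(y^*,\infty)$. Since $g(y_1)<v$, the point $y^*$ is finite. By
log-concavity, $\omega(x)=\kappa(x-y_2)/\kappa(x-y_1)$ is nondecreasing on
$(y_1,\infty)$. Therefore
\begin{align*}
 g(y_2)-v
 &=\int_{y_1}^\infty\{f(x)-v\}\,\omega(x)\kappa(x-y_1)\,dx\\
 &\le\omega(y^*)\int_{y_1}^\infty\{f(x)-v\}\kappa(x-y_1)\,dx
 =\omega(y^*)\{g(y_1)-v\}\le0.
\end{align*}
Thus $g(y_2)\le v\le f(y_2)$, which proves \eqref{eq:crossing}. In either
case, there is $y_0\in[0,\infty]$ with $\Delta\le0$ below $y_0$ and
$\Delta\ge0$ above $y_0$.

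\emph{Induction.}
We prove \eqref{eq:goal} for all nonempty subsets of $\Acal$ and all
thresholds, by induction on the size of the set. For one element there is
nothing to prove. Otherwise let $s<s'$ be the two smallest elements. Let
$O$ be the event that $Y_t\ge h_t$ for every element $t>s'$. The increment
$Y_s-Y_{s'}$ is independent of $(Y_t)_{t\ge s'}$. Consequently,
\[
 \E[c_\sigma f(Y_\sigma)]
 =\E[c_\sigma f(Y_\sigma);O^c]+\E[c_sg(Y_{s'});O]
  +\E[\Delta(Y_{s'});O,\ Y_{s'}<h_{s'}].
\]
Only the last term depends on $h_{s'}$. It is nonincreasing for
$h_{s'}\le y_0$ and nondecreasing for $h_{s'}\ge y_0$. We can therefore
replace $h_{s'}$ by either $0$ or $\infty$ without decreasing the
expectation. The first choice removes $s'$ from the set. The second removes
$s$ and makes $s'$ the smallest element. The induction hypothesis applies
in both cases.
\end{proof}

\section{Proofs for the Optimal Inflation Factor}

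We use the following inequality twice. For every $y>0$,
\begin{equation}
\label{eq:trapezoid}
 \sum_{i\ge1}(1-i/y)_+\ge\frac{y-1}{2}.
\end{equation}
It holds because the trapezoidal rule overestimates the integral of the
convex function $x\mapsto(1-x/y)_+$ over $[0,\infty)$, which is $y/2$.

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}
We begin with (c). For BH, $\ell(s)\ge L$ and $s\le d\ell(s)$ for every
$s\in\Acal$. For any threshold rank, Lemma~\ref{lem:stopping}(i) gives
\[
 \E\left[\frac{G(U_{(\tau)})}{\ell(\tau)}\right]
 \le d\,\E\left[\frac{H(U_{(\tau)})}{\tau}\right]+\frac\delta L
 \le\frac\alpha m\max_{s\in\Acal}\lambda_s(H)+\frac\delta L.
\]
Apply Lemma~\ref{lem:reduction} and sum over the nulls to obtain
\eqref{eq:envelope}.

With $m=m_0=1$ and $\alpha=s/N$, we have $\FDR/\theta=\lambda_s(G)$. Hence
$C_k\ge\Lambda_k$ for every pair. At $\alpha=1$, we have
$\FDR=\theta\le\theta\Lambda_k$, so the upper bounds need only be checked
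for $\alpha<1$. Part (a) now follows from (c) with $H=G$ and $\delta=0$.

For (b), fix $u$ with $G(u)>0$ and put $y=NG(u)/\Lambda_k\le N$. Since $G$
is nondecreasing, for $s\le k$ we have
\[
 G(u)\Prob(U_{(s)}>u)\le\pi_s(G)\le\Lambda_ks/N.
\]
Thus $\Prob(U_{(s)}\le u)\ge(1-s/y)_+$. The right side vanishes for
$s\ge N$, so \eqref{eq:trapezoid} yields
\[
 ku=\sum_{s=1}^k\Prob(U_{(s)}\le u)\ge\frac{y-1}{2}.
\]
It follows that $G(u)\le\min\{1,2\Lambda_ku\}+\Lambda_k/N$ for all $u$.
Apply (c) with this envelope. Since $1/L\le d$, we get
$\FDR\le2\Lambda_k\theta+m_0\Lambda_kd/N=3\Lambda_k\theta$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:max}}
\begin{proof}
Let $w^*$ be the nonincreasing function on $(0,1)$ for which $w^*(U_1)$ has
the distribution of $w(S_1)$. Define
\[
 H(u)=\zeta+\int_0^uw^*(v)\,dv\le1.
\]
By the Neyman--Pearson lemma, a set of $P$-probability at most $u$ has
$Q$-probability at most $H(u)$. Hence $G\le H$. As $H$ is concave and
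nonnegative, $H(u)/u$ is nonincreasing. The identity
$\lambda_s(H)=\E[f(Y_s)]$ following \eqref{eq:tilt} then shows that
$\lambda_s(H)$ is nonincreasing in $s\le k$. Moreover,
\begin{equation}
\label{eq:first-rank}
 \lambda_1(H)=N\zeta+\int_0^1w^*(v)\,N(1-v)^k\,dv=M(N),
\end{equation}
because $N(1-v)^k$ is the density of the minimum of $N$ uniform variables.
Theorem~\ref{thm:main}(c) gives $\FDR\le\theta M(N)$ for $\alpha<1$. The
case $\alpha=1$ follows from $M(N)\ge M(1)=1$.

Whenever $G=H$, we also have $C_k\ge\lambda_1(G)=M(N)$. This occurs if $P$
is continuous, $\zeta=0$, and $w$ is nondecreasing. For an arbitrary
distribution of $w(S_1)$, it occurs when $P=U(0,1)$ and $Q$ has density
$w^*(1-x)$ on $(0,1)$ and an atom of mass $\zeta=1-\E[w(S_1)]$ at $2$.

If $\Gamma<\infty$, then $\zeta=0$ and $M(N)\le\Gamma$. Also,
$\varepsilon=\zeta+\E[(w(S_1)-1)_+]$, so $H(u)\le\min\{1,u+\varepsilon\}$
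and
\[
 M(N)\le N\varepsilon+\int_0^{1-\varepsilon}N(1-v)^k\,dv
 =1+N\varepsilon-\varepsilon^N.
\]
The pair $P=U(0,1)$ and $Q=U(\varepsilon,1+\varepsilon)$ has
$G(u)=H(u)=\min\{1,u+\varepsilon\}$ and attains this bound.

Now let $\zeta=0$. By \eqref{eq:first-rank} and the Cauchy--Schwarz
inequality,
\[
 M(N)-1=\int_0^1\{w^*(v)-1\}\{N(1-v)^k-1\}\,dv
 \le\sqrt{\chi^2}\sqrt{\frac{N^2}{2k+1}-1}
 =k\sqrt{\frac{\chi^2}{2k+1}}.
\]
Equality holds for $P=U(0,1)$ and $w(x)=1+b(Nx^k-1)$ with
$b=\sqrt{(2k+1)\chi^2}/k$. This is a nondecreasing density when $b\le1$.
Finally, Jensen's inequality gives
$M(N)^\gamma\le\E[\max_{i\le N}w(S_i)^\gamma]\le N\E[w(S_1)^\gamma]$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:prevalence}}
\begin{proof}
Apply Corollary~\ref{cor:max} conditional on $K$ and the labels. Its bound
also holds for $K=0$, when all p-values equal one and $M(1)=1$. With
$K'\sim\Bin(n+1,p)$, averaging gives
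\[
 \FDR\le qr(n+1)\,\E\left[\frac{M(K+1)}{K+1}\right]
 =\frac{qr}{p}\,\E[M(K')].
\]
The equality uses $(n+1)p\,\Prob(K=i)/(i+1)=\Prob(K'=i+1)$ and $M(0)=0$.
The formula $M(i)=i\zeta+\int_0^\infty\{1-\Prob(w(S_1)\le x)^i\}\,dx$ shows
that $M$ is a nondecreasing concave sequence. Jensen's inequality for its
linear interpolation gives $\E[M(K')]\le M(\lceil(n+1)p\rceil)$.
\end{proof}

\section{Proofs for the Lower Bounds}

\subsection{Proof of Proposition~\ref{prop:lower}}
\begin{proof}
Write $s=s_\ell$, and let $V$ count the nulls with rank at most $s$. The
targets at $+\infty$ have rank one, and those at $-\infty$ are never
selected. If $V\ge1$, then $R\ge\ell$, so these $V$ nulls are selected and
$\FDP\ge V/(V+\ell-1)$. If $m_0=1$, then $R\le\ell$, so the null is
selected exactly when $V=1$. In that case $\FDP=V/\ell$ and $\FDR=x$.

Now suppose the tail ratio is nonincreasing. We may assume $x>0$. Put
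$\lambda=\lambda_s(G)$. The variable $G(U_{(s)})-\lambda U_{(s)}$ has mean
zero. The function $G(u)-\lambda u$ changes sign at most once, from
positive to negative, while $G(u)+\lambda u$ is nondecreasing. For a
suitable constant $b$, we therefore have
$\{G(u)-\lambda u\}\{G(u)+\lambda u-b\}\le0$ for all $u$. Taking
expectations gives
\[
 \E[G(U_{(s)})^2]\le\lambda^2\E[U_{(s)}^2]
 =\lambda^2\frac{s(s+1)}{N(N+1)}\le2\pi_s(G)^2.
\]
Given the calibration sample, $V\sim\Bin(m_0,G(U_{(s)}))$. Thus
$\E[V]=\ell x$ and $\E[V(V-1)]\le2\ell^2x^2$. By the Cauchy--Schwarz
inequality,
\[
 \FDR\ge\E\left[\frac{V}{V+\ell-1};V\ge1\right]
 \ge\frac{(\E[V])^2}{\E[V(V+\ell-1)]}\ge\frac{x}{1+2x}.\qedhere
\]
\end{proof}

\subsection{Proof of Corollary~\ref{cor:gauss}}
\begin{proof}
The density ratio $w(x)=\exp(\mu x-\mu^2/2)$ is increasing, so
Corollary~\ref{cor:max} gives the formula for $C_k$. The lower bound in
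\eqref{eq:gauss} is Jensen's inequality. For the upper bound, use
\eqref{eq:moments} with $\gamma=\sqrt{2\log N}/\mu$ and
$\|w\|_{L^\gamma(P)}=\exp\{(\gamma-1)\mu^2/2\}$. This also bounds the
limiting FDR above by $\min\{1,r\alpha e^c\}$.

For the matching lower bound, fix an integer $s\ge1$ and
$0<y<\min\{1,r\alpha e^c\}$. Place $h=\lceil(1-y)s/d\rceil$ targets at
$+\infty$ and the rest at $-\infty$. Enough targets are available when $k$
and then $m$ are large. Let $V$ count the nulls with rank at most $s$. If
$dV>ys$, then $d(V+h)>s$, so BH selects all these nulls and
\[
 \FDP\ge\frac{V}{V+h}\ge\frac{ys}{s+d}.
\]
As $m\to\infty$, we have $d\to0$ and $dV\to r\alpha NG(U_{(s)})$ in
probability. Hence
\[
 \liminf_{m\to\infty}\FDR\ge y\,\Prob\{r\alpha NG(U_{(s)})>ys\}.
\]
As $k\to\infty$, $NU_{(s)}$ converges in distribution to $D_s$, and
$z=\xi(U_{(s)})$ satisfies $z/\sqrt{2\log k}\to1$ in probability. The
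Gaussian tail asymptotic gives
\[
 \frac{G(U_{(s)})}{U_{(s)}}=\frac{1-\Phi(z-\mu)}{1-\Phi(z)}
 \longrightarrow e^c\quad\text{in probability}.
\]
The lower bound thus tends to $y\,\Prob(r\alpha e^cD_s>ys)$. Let
$s\to\infty$, so that this tends to $y$, and then let $y$ increase to
$\min\{1,r\alpha e^c\}$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:two-modes}}
\begin{proof}
Let $B\sim\Bin(k,5/k)$ count the calibration scores above $1-5/k$. The
three test scores $2$, $1-5/k$, and $-1$ have ranks $1$, $B+1$, and $N$.
For $s\le k$,
\[
 N\pi_s(G)=0.94+7.9\,\Prob(B\le s-1).
\]
This is less than $s$ for $s\ge9$. As $k\to\infty$, $B$ converges in
distribution to $\Poi(5)$. For $s=1,\ldots,8$, the limits of $N\pi_s(G)$
are at most
\[
 0.994,\quad1.26,\quad1.93,\quad3.04,\quad4.42,\quad5.81,\quad6.97,\quad7.79.
\]
Each is below $s$, so $\Lambda_k=1$ for large $k$.

Place $\lceil(1.001-0.94r\alpha)/d\rceil$ targets at $2$, place
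$\lceil(4-7.9r\alpha)/d\rceil$ targets at $1-5/k$, and place the rest at
$-1$. Both counts are positive because $r\alpha<1/2$. Their sum is less
than $m-m_0$ when $k$ and then $m$ are large.

Let $m\to\infty$ and multiply all counts by $d$. In probability, the scaled
number of candidates with score $2$ tends to $1.001$, of which
$0.94r\alpha$ comes from nulls. The scaled number with score at least
$1-5/k$ tends to $5.001$, of which $8.84r\alpha$ comes from nulls.
Candidates at $-1$ are never selected. With probability tending to one, BH
therefore selects both upper groups if $B+1\le5$, and only the group at $2$
if $B+1\ge6$. By bounded convergence,
\[
 \lim_{m\to\infty}\frac{\FDR}{r\alpha}
 =\frac{8.84}{5.001}\Prob(B\le4)+\frac{0.94}{1.001}\Prob(B\ge5).
\]
Since $\Prob(\Poi(5)\le4)>0.44$, this exceeds $1.303$ for large $k$.
\end{proof}

\section{Proofs for Recalibration and Heterogeneous Calibration Data}

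\subsection{Proof of Theorem~\ref{thm:recal}}
\begin{proof}
Combine Lemma~\ref{lem:reduction} with Lemma~\ref{lem:stopping}(ii), using
$a_s=1/\ell(s)$, and sum over the nulls. This gives \eqref{eq:stepup}.
Equality for $G=H$ and $m_0=1$ follows from Proposition~\ref{prop:lower} at
a maximizing index $\ell$.

Let $\psi$ be nondecreasing on $\{1,\ldots,N\}$ with
$\psi(s)\ge\pi_s(H)$. BH at level $q<1$ applied to $\psi(Np_j)$ is the
step-up rule with $s_\ell=\max\{s:\psi(s)\le q\ell/m\}\le k$, where an
empty maximum is zero. These cutoffs satisfy
$\pi_{s_\ell}(H)\le q\ell/m$, so \eqref{eq:stepup} gives
$\FDR\le qm_0/m$. We may take $\psi(s)=\pi_s(H)$. If $H$ is concave,
Jensen's inequality also permits $\psi(s)=H(s/N)$.
\end{proof}

\subsection{A Maximal Inequality for Order Statistics}

We first record three facts. Let $B=\sum_iI_i$ be a finite sum of
independent Bernoulli variables with mean $t>0$. For integers
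$1\le s\le t$,
\begin{equation}
\label{eq:hoeffding}
 \Prob(B\le s-1)\le\Prob(\Poi(t)\le s-1).
\end{equation}
Indeed, \citet[Theorem~4]{Hoeffding1956} bounds the left side by
$\Prob(\Bin(n,t/n)\le s-1)$ when there are $n$ summands and $s-1\le t-1$.
Append summands equal to zero and let $n\to\infty$.

Second, for every integer $J\ge1$,
\begin{equation}
\label{eq:inverse}
 \E\left[\frac{\ind\{B<J\}}{B+1}\right]
 \le\left(\frac1J+\frac1t\right)\Prob(B<J).
\end{equation}
To see this, put $\varphi(n)=(1/n-1/J)_+$ for $n\ge1$ and $\varphi(0)=0$.
The left side equals $\Prob(B<J)/J+\E[\varphi(B+1)]$. Since $\varphi$ is
nonincreasing on $n\ge1$,
\[
 t\,\E[\varphi(B+1)]\le\sum_i\E[I_i]\,\E[\varphi(B-I_i+1)]
 =\E[B\varphi(B)]\le\Prob(B<J).
\]

Third,
\begin{equation}
\label{eq:spitzer}
 \sum_{s\ge1}\frac{\E[(D_s-2s)_+]}{s}
 =\E\Bigl[\sup_{s\ge0}(D_s-2s)\Bigr]<0.26.
\end{equation}
The equality is the Kac--Spitzer identity \citep{Spitzer1956}, valid for
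any random walk started at zero with i.i.d.\ integrable steps. For the
inequality, put $a=0.795$. Then $\E[e^{a(E_1-2)}]=e^{-2a}/(1-a)<1$, so
$e^{a(D_s-2s)}$ is a supermartingale. At the first passage above $z\ge0$,
the overshoot is standard exponential. Optional stopping therefore bounds
the probability of passage by $(1-a)e^{-az}$. Integration over $z$ gives
$(1-a)/a<0.26$.

\begin{lemma}
\label{lem:maximal}
Let $W_1,\ldots,W_k$ be independent nonnegative variables with order
statistics $W_{(1)}\le\cdots\le W_{(k)}$, and set $W_{(0)}=0$. Let $d>0$
and $s_\ell=\lfloor d\ell\rfloor$, with $s_m\le k$. If
$\E[W_{(s_\ell)}]\le\ell$ for $1\le\ell\le m$, then
\[
 \E\left[\max_{1\le\ell\le m}\frac{W_{(s_\ell)}}{\ell}\right]\le10.
\]
\end{lemma}

\begin{proof}
Put $J=s_m$. For each positive cutoff, only its smallest index matters.
The maximum is thus over at most $J$ nonzero terms, each with mean at most
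one. This proves the claim for $J\le10$. Assume from now on that $J\ge11$.

\emph{The mean number of variables below a level.}
For $y>0$, define
\[
 B_y=\#\{i:W_i\le y\},\qquad t_y=\E[B_y],\qquad
 Z_y=\lceil(B_y+1)/d\rceil.
\]
For $1\le\ell\le m$, the events $\{Z_y\le\ell\}$, $\{B_y<s_\ell\}$, and
$\{W_{(s_\ell)}>y\}$ coincide. By Markov's inequality, their probability is
at most $\ell/y$. For $y\le m+1$, \eqref{eq:trapezoid} now gives
\[
 \frac{t_y+1}{d}+1\ge\E[Z_y]\ge1+\sum_{\ell=1}^m(1-\ell/y)_+
 \ge\frac{y+1}{2}.
\]
Therefore
\begin{equation}
\label{eq:mean-count}
 t_y\ge\frac{d(y-1)}{2}-1\qquad(0<y\le m+1).
\end{equation}
The maximum in the lemma is at most $A_1+A_2$, where
\[
 A_1=\max_\ell\frac{\min\{W_{(s_\ell)},m+1\}}{\ell},
 \qquad
 A_2=\max_\ell\frac{(W_{(s_\ell)}-m-1)_+}{\ell}.
\]

\emph{Values up to $m+1$.}
Fix $x\ge2$ and put $y(s)=1+2xs/d$. Note that
$y(s_\ell)\le\ell(1+2x)$. If $A_1>1+2x$, there is therefore an integer
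$s\ge1$ with $y(s)\le m+1$ and $B_{y(s)}\le s-1$. Whenever $y(s)\le m+1$,
\eqref{eq:mean-count} gives $t_{y(s)}\ge xs-1\ge s$. By
\eqref{eq:hoeffding} and monotonicity in the Poisson mean,
\[
 \Prob(B_{y(s)}\le s-1)\le\Prob(\Poi(xs-1)\le s-1)
 \le e\,\Prob(\Poi(xs)\le s-1)=e\,\Prob(D_s>xs).
\]
The second inequality compares the Poisson probabilities term by term.
A union bound and \eqref{eq:spitzer} give
\[
 \E[A_1]\le5+2e\sum_{s\ge1}\int_2^\infty\Prob(D_s>xs)\,dx
 =5+2e\sum_{s\ge1}\frac{\E[(D_s-2s)_+]}{s}<6.42.
\]

\emph{Values above $m+1$.}
If $B_y<s_\ell$, then $B_y<J$ and $1/\ell\le d/(B_y+1)$. Hence
\[
 A_2=\max_\ell\int_{m+1}^\infty\frac{\ind\{B_y<s_\ell\}}{\ell}\,dy
 \le d\int_{m+1}^\infty\frac{\ind\{B_y<J\}}{B_y+1}\,dy.
\]
On this range, $t_y\ge t_{m+1}\ge dm/2-1>0$. Also,
$\int_0^\infty\Prob(B_y<J)\,dy=\E[W_{(J)}]\le m$. Using
\eqref{eq:inverse} and $11\le J\le dm<J+1$, we obtain
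\[
 \E[A_2]\le\frac{dm}{J}+\frac{dm}{dm/2-1}
 \le\frac{12}{11}+\frac{22}{9}<3.54.
\]
The two bounds sum to less than ten.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:hetero}}
\begin{proof}
Fix a null $j$ with score distribution $Q_j$. By \eqref{eq:loo},
$\E[F_j]\le\E[\max_\ell X_\ell/\ell]$, and
$\E[X_\ell]=\Prob(p_j\le\alpha\ell/m)\le\ell\beta_j$. If $\beta_j=0$, the
contribution is zero. Otherwise define $W_i=Q_j((S_i,\infty))/\beta_j$.
These variables are independent. The transformation is nonincreasing, so
it takes the $s$th largest calibration score to $W_{(s)}$. Thus
$X_\ell=\beta_jW_{(s_\ell)}$. Lemma~\ref{lem:maximal} gives
$\E[F_j]\le10\beta_j$, and summing proves the upper bound.

If $j$ is the only null, use the targets of Proposition~\ref{prop:lower} at
an index $\ell$ attaining $\beta_j>0$. The first paragraph of its proof
gives $\FDP=\ind\{p_j\le\alpha\ell/m\}/\ell$ for every calibration sample.
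Hence $\FDR=\beta_j$.
\end{proof}

\section{Shape Conditions and Random Tie Breaking}
\label{app:conditions}

\subsection{Unimodal Density Ratios}

Let $P$ be continuous and $Q=wP$ with $w$ unimodal. For any constant $b$,
\[
 G(u)-bu=\int_0^u\{w(\xi(v))-b\}\,dv.
\]
The integrand is nonnegative on an interval and strictly negative outside
it. Starting from zero, the integral first decreases strictly, then does
not decrease, and then decreases strictly. Any of these phases may be
absent. Hence $\{u\in(0,1):G(u)/u\ge b\}$ is an interval.

\subsection{The Two Envelopes}

H\"older's inequality gives $G(u)\le\min\{1,Au^{1-1/\gamma}\}$ when
$\zeta=0$ and $\|w\|_{L^\gamma(P)}\le A$. This envelope is concave. At
$u=e^{-y}$, its logarithm is a minimum of two affine functions of $y$ and
is therefore concave.

For the Gaussian envelope, write $u=e^{-y}=1-\Phi(z)$, so that
$H(u)=1-\Phi(z-\mu)$. The derivative $H'(u)=\exp(\mu z-\mu^2/2)$ is
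nonincreasing in $u$, so $H$ is concave. With $h=\Phi'/(1-\Phi)$,
\[
 \frac{d}{dy}\log H(e^{-y})=-\frac{h(z-\mu)}{h(z)}.
\]
For a standard normal variable $Z$, direct differentiation gives
$(\log h)''(z)=-\operatorname{Var}(Z\mid Z>z)<0$. The ratio
$h(z-\mu)/h(z)$ is therefore nondecreasing in $z$, and hence in $y$. This
proves the required concavity.

\subsection{Independent Tie-Breaking Marks}

Suppose ties are broken by independent uniform marks. Let $F$ be the
average of the calibration distribution functions. Replace a score $x$
with mark $v$ by $F(x-)+v\{F(x)-F(x-)\}$. This map is nondecreasing in the
lexicographic order, and each transformed calibration score has a
continuous distribution. It therefore preserves, almost surely, all
comparisons between the calibration sample and independent test scores.
Under Assumption~\ref{ass:shift}, Theorems~\ref{thm:main}
and~\ref{thm:recal} then apply with $G$ computed from the transformed
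scores. The marks do not change the density ratio, so the upper bounds in
Corollary~\ref{cor:max} hold as stated.

\end{document}
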